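# Using line switching to arrest power grid cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of stopping a cascade by opening transmission lines, in the DC flow model with generation and demand that can be curtailed continuously. Suppose the network has $m$ lines whose reactances differ by a factor of at most $\kappa$. Suppose also that every line has spare capacity of order $\log^{12}(m\kappa)$ times the largest line flow in normal operation. We prove that, after the failure of any set of lines, the operator can bring all flows within capacity while shedding no more demand than the failed lines were carrying. The graph and the number of failures are arbitrary. With load shedding alone, the factor $\log^{12}(m\kappa)$ would have to be at least of order $m^{1/3}$. The proof rests on a rounding theorem that turns fractional switching decisions into on/off decisions while controlling the flow on every line.

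## 1 Motivation

When some edges of an ordinary flow network fail, the damage is easy to contain. One cancels the flow on the paths that used those edges and leaves everything else alone. The demand lost is at most the flow that the failed edges carried, and no spare capacity is needed.

A power grid cannot be operated in this way. Its flows rearrange themselves according to Kirchhoff's laws, and the new flows may overload lines far from the failure. Bienstock and Mattia [5] showed how to buy capacity against a given list of failure scenarios, and observed that the method is limited by the length of the list. They closed with a *real-time* problem: open selected lines so as to stop a cascade, possibly giving up some demand. They stated that its basic version is NP-hard.

Hardness concerns finding the best action. A planner first needs to know whether a good action will exist at all. In this paper we bound the spare capacity that guarantees one, for all failure scenarios at once.

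### 1.1 The DC flow model

A network is a directed graph $G=(V,E)$ with $m$ edges (lines) and reactances $x_e>0$. Parallel edges are allowed. Directions serve only to fix signs, so any edge may be reversed. Throughout,
$$\kappa=x_{\max}/x_{\min},\qquad L=2+\lceil\log_2(m\kappa)\rceil .$$

For $a\in\mathbb R^E$, the *injection* vector $\partial a$ gives the net flow out of each node. It is positive at generators and negative at loads. For $H\subseteq E$, let $Z(H)$ be the space of *circulations* on $H$, that is, of vectors $z$ supported on $H$ with $\partial z=0$.

A vector $a$ supported on $H$ is a *DC flow on $H$* if there are angles $\theta\in\mathbb R^V$ with $x_ea_e=\theta_i-\theta_j$ for each $e=(i,j)\in H$. Equivalently,
$$\sum_{e\in H}x_ea_ez_e=0\qquad\text{for all }z\in Z(H). \tag{1}$$
Injections that sum to zero on every component of $(V,H)$ determine exactly one DC flow on $H$. A DC flow runs from higher to lower angles. It is therefore acyclic, and decomposes into paths from generators to loads.

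Each edge has a capacity $u_e$. A cascade proceeds by tripping overloaded edges, and it is arrested once every surviving edge has $|a_e|\le u_e$.

### 1.2 This paper

The operator may open edges, and may reduce any generation or demand to any value down to zero. Let $p$ be the DC flow on $E$ before the failure. For a set $S$ of failed edges, write
$$\Phi(S)=\sum_{e\in S}|p_e|.$$

**Theorem 1.1** *There is an absolute constant $C$ with the following property. Let $P=\max_e|p_e|$ and $h=CPL^{12}$. For every $S\subseteq E$ there are a set $\hat E\subseteq E-S$ and a DC flow $p'$ on $E-S-\hat E$ such that:*

*(a) each injection of $p'$ lies between zero and the corresponding injection of $p$, and the total demand falls by at most $\Phi(S)$;*

*(b) $|p'_e|\le|p_e|+h$ for every edge $e$;*

*(c) every edge of $\hat E$ lies on a path that follows the flow $p$ and meets $S$. If such paths have at most $\ell$ edges, then $\sum_{e\in\hat E}|p_e|\le2\ell\,\Phi(S)$.*

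Thus the single capacity vector $u_e=|p_e|+h$ handles all $2^m$ scenarios. With these capacities, an adversary who wants to force the loss of a fraction $\varepsilon$ of the total demand $D$ must destroy lines that carried at least $\varepsilon D$. This is the guarantee that ordinary flow networks enjoy. If the operator acts only after some lines have tripped, the theorem applies with those lines included in $S$.

Theorem 1.1 follows from a rounding theorem. A *fractional plan* is a vector $y\in[0,1]^E$, under which edge $e$ has susceptance $y_e/x_e$.

**Theorem 1.2** *Let $y$ be a fractional plan, let $\theta$ be any vector of angles, and let $w\ge0$ be edge weights. For $e=(i,j)$ put $p_e=(\theta_i-\theta_j)/x_e$ and $f_e=y_ep_e$. Let $F=\{e:0<y_e<1\}$, and suppose that $|p_e|\le P$ on $F$. Then there are a set $H$ with $\{e:y_e=1\}\subseteq H\subseteq\{e:y_e>0\}$ and a DC flow $a^*$ on $H$ such that*
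$$\partial a^*=\partial f,\qquad \max_{e\in E}|a^*_e-f_e|\le CPL^{12},\qquad \sum_{e\in F-H}w_e\le2\sum_{e\in F}w_e(1-y_e).$$

The rounding keeps every injection exactly, and at most doubles the fractional cost of opening lines.

Both theorems are constructive. The algorithm is deterministic, and its number of operations is polynomial in $m$ and $L$. We count real arithmetic, elementary functions and symmetric eigendecompositions as operations, and do not analyze bit complexity.

Section 2 derives Theorem 1.1 and gives examples showing which of its features are necessary. Section 3 proves Theorem 1.2.

### 1.3 Prior work

Transmission switching is usually solved by mixed-integer programming [9, 12]. With exact capacities it is hard. Lehmann, Grastien and Van Hentenryck [14] show that feasibility is strongly NP-hard on planar networks of maximum degree three, and that the maximum served load is hard to approximate. Grastien et al. [10] give performance guarantees for restricted classes of graphs.

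Control of cascades by load shedding is studied in [2, 4]. Pfitzner, Turitsyn and Chertkov [20] study controlled tripping by simulation. Guo et al. [11] use switching to create tree-like partitions that confine the effects of failures. Ba and Savla [1] allow susceptances to vary continuously. They prove that every acyclic flow can be realized if susceptances may be lowered to zero and angles are unrestricted. We know of no earlier polylogarithmic bound on the spare capacity needed to contain arbitrary failures in general networks.

Two results on network flows are related. Christiano et al. [7] delete congested edges from an electrical flow, with a congestion threshold of roughly $m^{1/3}$. Chen et al. [6] reroute a flow on a forest, where (1) holds trivially, at a logarithmic loss. Their loss is relative to the largest flow through a *node*, and the amounts absorbed by the sinks may change. Our bound is relative to the largest flow on an *edge*, with all injections fixed.

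Our algorithm is a deterministic discrepancy walk, a method developed in [15, 19, 13] after the random walk of Lovett and Meka [16]. The use of a spectral potential goes back to [3] and, for such walks, to [21]. The passage from subdeterminants to singular values in Lemma 3.5 follows Matoušek [18].

These methods round variables that enter the constraints linearly, whereas flows depend nonlinearly on switching decisions. The new ingredients are the stability condition (S3) below, and the cancellation in Lemma 3.4 that allows a walk to maintain it.

## 2 From failures to fractional plans

### 2.1 Proof of Theorem 1.1

Orient the edges so that $p\ge0$, and decompose $p$ into paths from generators to loads. Discard the paths that meet $S$, and let $f$ be the sum of the others. Then $0\le f\le p$, and $f$ vanishes on $S$. The discarded paths have total value at most $\Phi(S)$, so the injections $\partial f$ satisfy (a).

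The flow $f$ need not be a DC flow. However, it is the flow of a fractional plan *at the old angles*. Put $y_e=f_e/p_e$ when $p_e>0$. When $p_e=0$, put $y_e=0$ if $e\in S$ and $y_e=1$ otherwise.

Apply Theorem 1.2 with $w=p$, and set $p'=a^*$ and $\hat E=E-S-H$. Since $y$ vanishes on $S$, the set $H$ avoids $S$. Statement (b) follows from $0\le f\le p$.

An edge of $\hat E$ has $y_e<1$, and so it lies on a discarded path. Finally,
$$\sum_{e\in\hat E}p_e\le2\sum_{e\in E}(p_e-f_e)\le2\ell\,\Phi(S).\qquad\blacksquare$$

### 2.2 Some examples

The bound $\Phi(S)$ in (a) cannot be lowered, as one sees when each load is fed by its own line. The next three examples concern the other features of the theorem.

**Load shedding alone is not enough.** Let $k\ge3$, and let all reactances be 1. Join each of the pairs $sv$, $vt$, $sv'$, $v't$ by $k$ paths of $k$ edges. Add an edge $vv'$, and $k^2-2k$ further $s$–$t$ paths of $2k$ edges. All paths are internally disjoint, so $m=2k^3+1$.

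Send $k^2$ units from $s$ to $t$. Every edge carries one unit, except $vv'$, which carries none.

Now let one edge fail on each of the $v$–$t$ and $s$–$v'$ paths. The failed flow is $2k$, a fraction $2/k$ of the demand. The route $s,v,v',t$ has reactance 3, and the other surviving paths have total susceptance $(k-2)/2$.

If no edge is opened and $vv'$ has capacity $u$, then $\theta_s-\theta_t\le3u$, and less than $3uk/2$ can be delivered. So with spare capacity $o(m^{1/3})$, almost all of the demand must be shed.

**An ordinary feasible flow is not enough.** Take nodes $v_1,\dots,v_k$ and $t$. Join consecutive $v_i$ by $k$ parallel edges of reactance $k^2$, and join each $v_i$ to $t$ by an edge of reactance 1. Here $m=\kappa=k^2$. An ordinary flow can send $k$ units from $v_1$ to $t$ with at most one unit per edge.

Suppose that some subgraph carries these $k$ units as a DC flow, with at most $u<k$ per edge. Put $\theta_t=0$, which is the lowest angle in its component. Let $v_i$ be the first node whose edge to $t$ is closed, so that $\theta_{v_i}\le u$.

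At least $k-u$ units continue to $v_{i+1}$, which requires an angle drop of at least $k(k-u)$. Hence $u\ge k(k-u)$, and so $u>\sqrt m-1$. Theorem 1.2 therefore needs its hypothesis on angles. After a failure, the old operating point supplies that hypothesis.

**Spare capacity of order $P$ is necessary.** Take two parallel edges $sv$ of reactance 2, an edge $vt$ of reactance 4, and an edge $st$ of reactance 5. Sending 4 units from $s$ to $t$ gives flows $1,1,2,2$.

If one edge $sv$ fails, (a) requires that at least 3 units be delivered. With nothing opened, the other edge $sv$ carries at least $15/11$. With anything opened, some edge carries at least 3. So Theorem 1.1 is false with $h=P/6$.

## 3 The rounding algorithm

We now prove Theorem 1.2. Orient the edges so that $p\ge0$. If $P=0$ we can take $H=\{e:y_e>0\}$ and $a^*=f$, so we scale to $P=1$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. For a vector $v$, we write $|v|$ for its Euclidean norm and $[v]$ for the diagonal matrix with diagonal $v$. The norm of a matrix is its operator norm.

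The idea is as follows. We regard a fractional edge as a closed edge in series with a phase shifter of angle $b_e$. Kirchhoff's laws are linear in the flows $a$ and the shifts $b$, so we can walk in an affine space. An edge is decided when its flow vanishes or its shift becomes negligible.

The danger is that flow piles up on the undecided edges. To prevent this we make the shift of such an edge fall as its flow rises, reaching zero at a fixed ceiling. The shifter then acts as a negative reactance, and we must make sure that the network remains stable.

### 3.1 States

**Definition 3.1** *A state consists of edge sets $A\subseteq H\subseteq E$ and vectors $a\in\mathbb R^E$, $b\in\mathbb R^H$, $r\in\mathbb R^A$ with the following properties.*

*(S1) The flow $a$ is supported on $H$, $\partial a=\partial f$, and $\sum_{e\in H}(x_ea_e+b_e)z_e=0$ for all $z\in Z(H)$.*

*(S2) For $i\in A$ we have $a_i>0$, $r_i>0$, $b_i>x_i/m$ and $p_i\le a_i+r_i\le2$. For $e\in H-A$ we have $0\le b_e\le x_e/m$.*

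*(S3) Put $\xi_i=b_i/r_i$ on $A$ and $\xi_e=0$ elsewhere. Then*
$$Q(z)\doteq\sum_{e\in H}(x_e-\xi_e)z_e^2>0\qquad\text{for all nonzero }z\in Z(H).$$

The edges of $H$ are closed, and those of $A$ are *active*. We call $a_i+r_i$ the *ceiling* of edge $i$.

The initial state is
$$H=\{e:y_e>0\},\quad A=\{i\in F:p_i-f_i>1/m\},$$
$$a=f,\qquad b_e=x_e(p_e-f_e),\qquad r_i=\tfrac54(p_i-f_i).$$
Here $x_ea_e+b_e=x_ep_e$ is an angle difference, which gives (S1). The ceilings lie in $[p_i,5/4]$, and $\xi_i=\frac45x_i$ on $A$. This gives (S2) and (S3).

An edge leaves $A$ in one of two ways. If $a_i$ reaches zero we *open* it, removing it from $A$ and $H$. If $b_i$ drops to $x_i/m$ or less we *retire* it, removing it from $A$ only. Both operations preserve (S1) and (S3).

When few active edges remain, the shifters can simply be removed.

**Lemma 3.2** *In any state, the DC flow $a^*$ on $H$ with injections $\partial f$ satisfies $\max_e|a^*_e-a_e|\le2|A|+1$.*

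*Proof.* For $j\in H$ let $z^j\in Z(H)$ be defined by
$$\sum_ex_ez^j_ez_e=z_j\qquad\text{for all }z\in Z(H).$$
By (1) and (S1), $a^*=a+\sum_jb_jz^j$.

The restriction of $z^j$ to $H-j$ is a DC flow of value $|z^j_j|$ between the ends of $j$. Hence $|z^j_e|\le|z^j_j|$ for all $e$. Taking $z=z^j$ and using (S3),
$$z^j_j=\sum_ex_e(z^j_e)^2\ge\max(x_j,\xi_j)\,(z^j_j)^2 .$$
So $0\le b_jz^j_j\le r_j\le2$ for $j\in A$, and $0\le b_jz^j_j\le1/m$ otherwise. Summing over $j$ proves the lemma. ∎

### 3.2 Phases and directions

The algorithm works in phases. It uses two parameters $\gamma,\lambda\in(0,1)$, which are fixed in Section 3.6. The choice made there ensures that the ceilings never exceed 2.

**Starting a phase.** First set $b_i=0$ on every active bridge of $H$, and retire it. Circulations vanish on bridges, so we still have a state. Let $N=|A|$.

Next multiply $r$ by $1+\gamma$. This divides $\xi$ by $1+\gamma$, so in terms of the new $\xi$,
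$$Q(z)\ge\gamma\sum_{i\in A}\xi_iz_i^2\qquad(z\in Z(H)). \tag{2}$$
Denote the values at this moment by $A^0,b^0,r^0,\xi^0$.

Every active edge lies on a cycle, and (S3) applied to that cycle gives $\xi_i^0<mx_{\max}$. Together with (S2), this yields
$$x_i/m<b_i^0<2mx_{\max},\qquad 1/(m^2\kappa)<r_i^0\le2. \tag{3}$$
The products $b_i^0r_i^0$ thus differ by a factor of at most $4m^4\kappa^2\le2^{4L}$. We can therefore choose a set $M^0\subseteq A^0$ of
$$n=\lceil N/(4L)\rceil$$
edges whose products are within a factor 2 of each other.

The set $M$ of *movers* starts as $M^0$. An edge leaves $M$ for the rest of the phase when it leaves $A$, or when either of $b_j/b_j^0$ and $r_j/r_j^0$ reaches $1/2$ or $2$.

Put $\rho_j=\sqrt{\xi^0_j}\,r_j$, so that $\rho_j^2=b_j^0r_j^0\,(r_j/r_j^0)^2$. For any two movers $j$ and $l$,
$$b_jr_j\le32\,b_lr_l,\qquad \rho_j\le6\rho_l. \tag{4}$$

**The response matrix.** For $v\in\mathbb R^E$, let $Yv$ be the maximizer of $2v^Tz-Q(z)$ over $z\in Z(H)$. It is the unique $z\in Z(H)$ for which $[x-\xi]z-v$ is orthogonal to $Z(H)$. The matrix $Y$ is symmetric positive semidefinite, and
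$$v^TYv=\max_{z\in Z(H)}\{2v^Tz-Q(z)\}. \tag{5}$$
Let $\Lambda$ be the diagonal matrix with entries $\sqrt{\xi_j^0}$, $j\in M$, and define
$$\Gamma=\Lambda\,Y_{MM}\,\Lambda .$$
By (2) and (5), $\|\Gamma\|\le1/\gamma$ at the start of a phase.

**Directions.** Given $\sigma\in\mathbb R^M$, put $v_j=\xi_j^0r_j\sigma_j$ on $M$ and $v=0$ elsewhere. Let $z=Yv$. We move along the line
$$a(t)=a-tz,\qquad r_i(t)=r_i+tz_i,\qquad b_i(t)=b_i+t(\xi_iz_i+v_i)\quad(i\in A), \tag{6}$$
leaving the other shifts fixed. The ceilings do not change. The vector $[x]a+b$ changes by $t(v-[x-\xi]z)$, so (S1) is preserved.

Define $\tau,\beta\in\mathbb R^A$ by $r_i(t)=r_i(1+t\tau_i)$ and $b_i(t)=b_i(1+t\beta_i)$. Both are linear in $\sigma$, and direct substitution gives
$$\tau_M=[\rho]^{-1}\Gamma[\rho]\,\sigma,\qquad \beta_j=\tau_j+\frac{\xi_j^0}{\xi_j}\sigma_j\ \ (j\in M),\qquad \beta_i=\tau_i\ \ (i\in A-M). \tag{7}$$

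Along the line, $\xi$ is constant outside $M$. On $M$,
$$\xi_j(t)=\xi_j+\xi_j^0\,\delta_j(t),\qquad \delta_j(t)=\frac{t\sigma_j}{1+t\tau_j}. \tag{8}$$

**Lemma 3.3** *We have $|\tau|\le6|\beta|$ and $|\sigma|\le28|\beta|$. If $r(t)>0$ and $\|\Gamma\|\max_j|\delta_j(t)|<1$, then (S3) holds at time $t$, and*
$$\Gamma(t)=(I-\Gamma[\delta(t)])^{-1}\Gamma. \tag{9}$$

*Proof.* Since $v^Tz=v^TYv\ge0$,
$$\sum_{j\in M}b_jr_j\beta_j\tau_j=\sum_{j\in M}(\xi_jz_j+v_j)z_j\ge\sum_{j\in M}b_jr_j\tau_j^2 .$$
Cauchy–Schwarz and (4) give $|\tau_M|^2\le32|\beta_M|^2$, and so $|\tau|\le6|\beta|$ by (7). On $M$ we have $\xi_j\le4\xi_j^0$. Hence (7) also gives $|\sigma|\le4(|\beta|+|\tau|)\le28|\beta|$.

For any $\zeta\in Z(H)$ and any vector $v'$, (5) implies $(v'^T\zeta)^2\le(v'^TYv')\,Q(\zeta)$. Taking $v'=\Lambda^2\zeta_M$, extended by zeros, we get
$$|\Lambda\zeta_M|^2\le\|\Gamma\|\,Q(\zeta).$$
By (8), the form at time $t$ is $Q(\zeta)-\sum_{j\in M}\delta_j(t)\xi_j^0\zeta_j^2$, which is therefore positive for $\zeta\neq0$. The resolvent identity gives $\Gamma(t)=\Gamma+\Gamma[\delta(t)]\Gamma(t)$, which is (9). ∎

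### 3.3 Directions that preserve stability

We control $\|\Gamma\|$ through the potential
$$B=\operatorname{tr}\Gamma^L .$$
Let $B_2(\sigma)$ be the coefficient of $t^2$ in $B(t)$ along (6). In the next lemma the dimension of the subspace depends on $\gamma$, but the bound on $B_2$ does not. This is what will allow us to choose $\gamma$ after counting the phases.

**Lemma 3.4** *There is an absolute constant $c_0\in(0,1/4)$ with the following property. If $|M|>n/2$ and $\|\Gamma\|\le6/\gamma$, then $\mathbb R^M$ has a subspace $W$ of dimension at least $c_0n\gamma^2$ on which*
$$B_2(\sigma)\le CL^2\,\frac Bn\,|\beta|^2 .$$

*Proof.* If $B=0$ then $\Gamma(t)=0$, and we take $W=\mathbb R^M$. Otherwise, (8) and (9) give
$$\Gamma(t)=\Gamma+t\,\Gamma[\sigma]\Gamma+t^2\,\Gamma\big([\sigma]\Gamma[\sigma]-[\sigma][\tau_M]\big)\Gamma+O(t^3).$$
Consequently
$$B_2(\sigma)=L\,U_1(\sigma)+\frac L2\sum_{k=2}^{L}\operatorname{tr}\big(\Gamma^k[\sigma]\Gamma^{L+2-k}[\sigma]\big),$$
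where
$$U_1(\sigma)=\operatorname{tr}\big(\Gamma^{L+1}[\sigma]\Gamma[\sigma]\big)-\sum_{j\in M}(\Gamma^{L+1})_{jj}\,\sigma_j\tau_j. \tag{10}$$

For $\alpha,\eta\ge0$ and $2\le k\le L$ we have
$$\alpha^k\eta^{L+2-k}+\eta^k\alpha^{L+2-k}\le\alpha^L\eta^2+\eta^L\alpha^2.$$
Writing $[\sigma]$ in an eigenbasis of $\Gamma$, we see that each trace in the sum over $k$ is at most
$$U_2(\sigma)=\operatorname{tr}\big(\Gamma^L[\sigma]\Gamma^2[\sigma]\big).$$
Thus $B_2\le LU_1+L^2U_2$.

Put $\omega=4B/n$ and $J=\{j\in M:(\Gamma^L)_{jj}\le\omega\}$. The numbers $(\Gamma^L)_{jj}$ are nonnegative and sum to $B$, so $|J|>n/4$. On the vectors $\sigma$ supported on $J$, consider the quadratic form
$$U(\sigma)=LU_1(\sigma)+L^2U_2(\sigma)-\omega L^2\big(36|\tau_M|^2+|\sigma|^2\big).$$

*The trace of $U$.* We compute the coefficient of $\sigma_j^2$, for $j\in J$, in each term.

- In $U_1$ it is **zero**. By (7), each of the two parts of (10) contributes $(\Gamma^{L+1})_{jj}\Gamma_{jj}$, and they cancel.
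- In $U_2$ it is $(\Gamma^L)_{jj}(\Gamma^2)_{jj}\le\omega(\Gamma^2)_{jj}$.
- In $|\tau_M|^2$ it is $\sum_{l\in M}\Gamma_{lj}^2\rho_j^2/\rho_l^2\ge(\Gamma^2)_{jj}/36$, by (4).

Every diagonal entry of $U$ is therefore at most $-\omega L^2$. The trace of $U$ is at most $-\omega L^2n/4$.

*The least eigenvalue of $U$.* The trace in (10) and the form $U_2$ are nonnegative, being traces of products of two positive semidefinite matrices. Also, $(\Gamma^{L+1})_{jj}\le\omega\|\Gamma\|$ on $J$, and $|\tau_M|\le6\|\Gamma\||\sigma|$ by (4) and (7). Hence
$$U(\sigma)\ge-\omega L^2\big(6\|\Gamma\|^2+36^2\|\Gamma\|^2+1\big)|\sigma|^2\ge-C\omega L^2\gamma^{-2}|\sigma|^2 .$$

Comparing the two estimates, $U$ has at least $c_0n\gamma^2$ negative eigenvalues. Let $W$ be the span of the corresponding eigenvectors. On $W$ we have $U\le0$, so Lemma 3.3 gives
$$B_2(\sigma)\le\omega L^2\big(36|\tau_M|^2+|\sigma|^2\big)\le C\omega L^2|\beta|^2.\qquad\blacksquare$$

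### 3.4 Directions that barely change the flows

Errors made on many different edges can all pass through one edge, such as $vv'$ in the first example. The next lemma shows that a few linear conditions prevent this. It uses two classical facts.

- *Kirchhoff's theorem* [17, Chapter 4]. Choose a spanning tree in each component of a network, with probability proportional to the product of its susceptances $1/x_e$. The DC flow for given injections is the expected value of the flow with those injections on the random forest.
- The matrix whose columns are signed fundamental cycles with respect to a spanning tree is totally unimodular [22, Section 19.3].

**Lemma 3.5** *Let $\mu$ be a probability vector on $E$, and let $k\ge1$ be an integer. There are at most $k-1$ homogeneous linear conditions on $\sigma$ under which the vector $z$ in (6) satisfies*
$$\sum_{e\in E}\mu_ez_e^2\le\frac{9NL^2}{k^2}\,|z_A|^2 .$$
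*Moreover, for every $\sigma$, we have $\max_e|z_e|\le\sqrt m\,|z_A|$.*

*Proof.* Both $\xi$ and $v$ vanish outside $A$. By (1), the restriction of $z$ to $H-A$ is a DC flow on $H-A$. Its injections are the negatives of those of $z_A$.

Pick one node in each component of $(V,H-A)$, and identify these nodes. A spanning forest $\mathcal F$ as in Kirchhoff's theorem then becomes a spanning tree. Let $T^{\mathcal F}$ be the $E\times A$ matrix of fundamental cycles of the active edges.

The vector $T^{\mathcal F}z_A$ is the only circulation on $\mathcal F\cup A$ that agrees with $z$ on $A$. So Kirchhoff's theorem gives $z=Tz_A$, where $T$ is the expectation of $T^{\mathcal F}$. The entries of $T$ lie in $[-1,1]$, which proves the last statement.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $[\mu]^{1/2}T^{\mathcal F}$. By the Cauchy–Binet formula and total unimodularity, for each $l\le|A|\le N$,
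$$s_l^{2l}\le\sum_{\substack{I\subseteq E,\ I'\subseteq A\\ |I|=|I'|=l}}\Big(\prod_{e\in I}\mu_e\Big)\det\big(T^{\mathcal F}_{I,I'}\big)^2\le\frac1{l!}\binom Nl\le\Big(\frac{9N}{l^2}\Big)^l .$$
Thus $s_l\le3\sqrt N/l$, and the singular values sum to at most $3L\sqrt N$.

The sum of the singular values is a norm, so the same bound holds for $[\mu]^{1/2}T$. The $k$-th singular value of this matrix is then at most $3L\sqrt N/k$. It suffices to require that $z_A$ be orthogonal to its first $k-1$ right singular vectors. ∎

### 3.5 One step

Let $g(s)=s-1-\ln s\ge0$. Besides $B$ we use three functions:
$$\Pi=\sum_{i\in A^0}g(b_i/b_i^0),\qquad \Theta=\sum_{j\in M^0}\big(g(b_j/b_j^0)+g(r_j/r_j^0)\big),$$
$$\Psi=\sum_{e\in E}\cosh\big(\lambda(a_e-f_e)\big).$$

A term of $\Pi$ is frozen at its current value when its edge leaves $A$. A term of $\Theta$ is frozen when its edge leaves $M$. The function $\Pi$ measures progress, $\Theta$ limits the loss of movers, and $\Psi$ controls the error in the flows.

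**Lemma 3.6** *There are absolute constants $c_1,C_1>0$ with the following property. Suppose that $|M|>n/2$, $\|\Gamma\|\le6/\gamma$ and $c_0n\gamma^2\ge14$. Then there is a direction (6) along which*
$$\sum_{i\in A}b_i/b_i^0\quad\text{and}\quad\sum_{i\in A}w_ir_i/p_i\quad\text{are constant.} \tag{11}$$
*For $0\le t\le t_0\doteq c_1(\gamma/(mL))^3$, the vector $r(t)$ is positive and (S3) holds. Moreover, $\Delta=\Pi(t)-\Pi(0)$ satisfies $t^2/3\le\Delta\le t^2\le 1$, and*
$$\Theta(t)\le\Theta(0)+60\Delta,\qquad B(t)\le\Big(1+\frac{C_1L^2}{n}\Delta\Big)B(0),\qquad \Psi(t)\le\Big(1+\frac{C_1\lambda^2L^3}{n\gamma^4}\Delta\Big)\Psi(0).$$

*Proof.* Start with the subspace $W$ of Lemma 3.4. Impose the two conditions (11), and require that $\Pi$, $\Theta$, $B$ and $\Psi$ have derivative zero at $t=0$. Impose also the conditions of Lemma 3.5, with
$$k=\lceil c_0n\gamma^2/2\rceil,\qquad \mu_e=\cosh(\lambda(a_e-f_e))/\Psi .$$
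These are at most $k+5<\dim W$ homogeneous linear conditions, so they have a solution $\sigma\ne0$ in $W$.

By Lemma 3.3 we may scale $\sigma$ so that $|\beta|=1$. Then $|\tau|\le6$, $|\sigma|\le28$ and $|z_A|\le2|\tau|\le12$.

*Second-order terms.* The coefficient of $t^2$ in $\Pi$ is $1/2$. In $\Theta$ it is at most $37/2$. In $B$ it is at most $CL^2B/n$, by Lemma 3.4. In $\Psi$, by Lemma 3.5 and $N\le4Ln$, it is
$$\frac{\lambda^2}2\,\Psi\sum_e\mu_ez_e^2\le\frac{C\lambda^2L^3}{n\gamma^4}\,\Psi .$$

*Remainders.* For $t\le1/12$, the remainders of $\Pi$ and $\Theta$ after the quadratic term are at most $Ct^3$ in absolute value.

Since $|z_e|\le12\sqrt m$, the remainder of $\Psi$ is at most $C(\lambda\sqrt m\,t)^3\,\Psi(0)$ for $t\le1/(12\sqrt m)$.

For $B$, let $t$ range over the complex disc of radius $t_1=\gamma/(700L)$. There $|\delta_j(t)|\le56|t|$, and so
$$\|\Gamma\|\max_j|\delta_j(t)|\le1/(2L).$$
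For real $t$ this gives (S3), by Lemma 3.3. By (9), $B(t)$ extends analytically to the disc, with
$$|B(t)|\le m\|\Gamma\|^L\big(1-1/(2L)\big)^{-L}\le2mB(0).$$
Cauchy's estimate bounds its remainder by $4mB(0)(t/t_1)^3$ for $0\le t\le t_1/2$.

If $c_1$ is small enough and $t\le t_0$, the remainders of $\Pi,\Theta,B,\Psi$ are thus at most
$$t^2/6,\qquad t^2,\qquad t^2B(0)/m,\qquad t^2\lambda^2\Psi(0)/m,$$
respectively. Since $n\le m$, the stated inequalities follow. ∎

### 3.6 Putting the algorithm together

The constants $c_0,c_1,C_1$ do not depend on $\gamma$ or $\lambda$. We now set
$$C_2=\max(C_1,1440),\qquad K=\lceil17C_2L^4\rceil,\qquad \gamma=\frac1{4K},\qquad \lambda=L^{-11},\qquad N_0=\frac{56L}{c_0\gamma^2}.$$

> **Procedure 3.7** *ROUNDING ALGORITHM*
>
> **Initialize:** the state given in Section 3.1.
>
> **1.** Set $b_i=0$ on each active bridge and retire it. If $|A|<N_0$, **STOP** and output $H$.
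>
> **2.** Start a phase: multiply $r$ by $1+\gamma$, choose $M^0$, and put $\Pi^*=n/(C_2L)$.
>
> **3. While** $\Pi<\Pi^*$ and $|M|>n/2$:
>
> - **3a.** Take the direction of Lemma 3.6.
> - **3b.** Increase $t$ to $t_0$, stopping earlier if an active edge reaches $a_i=0$ or $b_i=x_i/m$, or if a ratio $b_j/b_j^0$ or $r_j/r_j^0$ of a mover reaches $1/2$ or $2$.
> - **3c.** Open the active edges with $a_i=0$, retire the remaining ones with $b_i=x_i/m$, and update $M$.
>
> **4.** Go to 1.

Step 2 multiplies each ceiling by at most $1+\gamma$, and
$$\tfrac54(1+\gamma)^K\le\tfrac54\exp(1/4)<2. \tag{12}$$
So the ceilings satisfy (S2) during the first $K$ phases. We will see that there are no more phases than this. Define
$$\Omega=\sum_{i\in A}\big(1+\ln(mb_i/x_i)\big).$$
Each term of $\Omega$ is at least 1.

**Lemma 3.8** *Each of the first $K$ phases is well defined and ends after polynomially many steps. It lowers $\Omega$ by at least $\Pi^*$, and raises $\ln\Psi$ by at most $C\lambda^2L^2\gamma^{-4}$.*

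*Proof.* From $N\ge N_0$ we get $c_0n\gamma^2\ge14$ and $\Pi^*\ge1$. At the start of the phase, $\Pi=\Theta=0$ and $B\le m\gamma^{-L}$.

Step 3c cannot increase $B$. Opening an edge shrinks $Z(H)$, and retiring an edge increases $Q$. By (5), either operation decreases $Y$ in the semidefinite order. Removing a mover replaces $\Gamma$ by a principal submatrix. None of these changes increases $\operatorname{tr}\Gamma^L$.

By induction on the steps, Lemma 3.6 now gives
$$B\le m\gamma^{-L}\exp(C_1L^2\Pi/n),\qquad \Theta\le60\Pi.$$
Indeed, as long as $\Pi<\Pi^*$, the first inequality implies
$$\|\Gamma\|\le B^{1/L}\le m^{1/L}\exp(1)/\gamma\le6/\gamma,$$
so the lemma applies again at the next step.

A step of full length raises $\Pi$ by at least $t_0^2/3$. Any shorter step removes an edge from $A$ or from $M$. Hence the number of steps is polynomial in $m$ and $L$.

At the end of the phase, $\Pi\le\Pi^*+1\le2\Pi^*$. By Lemma 3.6, $\ln\Psi$ has risen by at most
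$$\frac{C_1\lambda^2L^3}{n\gamma^4}\cdot\frac{2n}{C_2L}\le C\lambda^2L^2\gamma^{-4}.$$

It remains to bound $\Omega$. For an edge that has left $A$, use its last value of $b_i$. By (11), $\sum_{i\in A^0}b_i/b_i^0=N$ throughout the phase, and so
$$\sum_{i\in A^0}\ln(b_i/b_i^0)=-\Pi .$$
Hence $\Omega$ falls by at least $\Pi$ plus the number of edges that left $A$.

If the phase ends with $\Pi\ge\Pi^*$, we are done. Otherwise at least $n/2$ edges have left $M$. Each edge that left because of a ratio contributes at least $\min(g(1/2),g(2))>1/6$ to $\Theta$. There are at most $6\Theta\le360\Pi^*\le n/4$ such edges. So at least $n/4\ge\Pi^*$ edges have left $A$. ∎

*Proof of Theorem 1.2.* We bound in turn the number of phases, the error in the flows, and the weight of the opened edges.

*Number of phases.* By (3), $\Omega\le2LN$ at the start of each phase. The phase therefore lowers $\Omega$ by at least
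$$\Pi^*\ge\frac N{4C_2L^2}\ge\frac{\Omega}{8C_2L^3}.$$
Steps 1 and 2 do not increase $\Omega$, and the first phase starts with $\Omega\le2Lm\le\exp(2L)$. After $K$ phases we would have $\Omega<1$, and hence $A=\emptyset$. So the procedure stops after at most $K$ phases, and it uses polynomially many operations in all.

*Flows.* Initially $\Psi=m$. Since $K$ and $1/\gamma$ are $O(L^4)$, at termination
$$\ln\Psi\le\ln m+CK\lambda^2L^2\gamma^{-4}\le\ln m+C\lambda^2L^{22}=\ln m+C .$$
Hence every edge satisfies
$$|a_e-f_e|\le\lambda^{-1}\ln(2\Psi)\le CL^{12}.$$
Fewer than $N_0=O(L^9)$ edges are still active. By Lemma 3.2, the DC flow $a^*$ on $H$ with injections $\partial f$ differs from $a$ by $O(L^9)$ on each edge. Thus $|a_e^*-f_e|\le CL^{12}$ for all $e$.

*Opened edges.* Only active edges are opened, and these belong to $F$. So $H$ contains every edge with $y_e=1$.

Consider $\sum_iw_ir_i/p_i$ over the initially active edges, with each term frozen when its edge leaves $A$. This sum starts at no more than $\frac54\sum_{e\in F}w_e(1-y_e)$. It is constant in Step 3 by (11), and Step 2 multiplies it by at most $1+\gamma$. By (12), it ends at no more than $2\sum_{e\in F}w_e(1-y_e)$.

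When edge $i$ is opened we have $a_i=0$, so $r_i$ equals its ceiling and $r_i\ge p_i$. The edge therefore contributes at least $w_i$ to the sum. This gives the required bound on $\sum_{e\in F-H}w_e$. ∎

## 4 Remaining problems

Theorem 1.1 determines the worst-case spare capacity up to the factor $O(L^{12})$. When $\kappa$ is polynomial in $m$, it separates switching, which needs a polylogarithmic multiple of $P$, from load shedding alone, which can need a polynomial multiple. It is an asymptotic statement. We have not optimized the exponent or the constants, and the bound is far too large to serve as an engineering margin.

We do not know whether $h=O(P)$ suffices, or whether the dependence on $\kappa$ can be removed. Our guarantee is also additive, so a lightly loaded line needs as much spare capacity as a heavily loaded one. The theorem says nothing about margins proportional to each line's own flow.

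Finally, suppose that the adversary deletes lines one at a time. Theorem 1.1 can be applied afresh after each deletion, using the original flow $p$, provided the operator may reclose lines that were opened earlier. We leave open whether reclosing is needed, and whether a similar guarantee holds for AC flows.
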